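# ChronoRiza: All Markov Boundaries of Linearly Related Time Series without Interchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecasting target can have exponentially many Markov boundaries, that is, minimal sets of series whose past is as informative as the past of all series. Existing selection algorithms recover them by exponential search, or by assuming that solutions differ through one-for-one substitutions. We remove this assumption for $N$ time series whose exact relations are linear: the series fall into blocks, each obtained by filtering at most $q$ non-degenerate series with $d$ lags. The target may depend in any way on $p$ lags. The window must contain at least $qd+p$ lags or, for Gaussian series, the whole past.

We prove that the Markov boundaries are the minimal hitting sets of some of at most $q(d+1)N^q$ classes, which are read from the relations and their complex zeros. One exact conditional independence test per class selects the right ones. For fixed $q$ this represents all solutions in polynomial size, whereas algorithms that only test the target can need $2^{\Omega(N)}$ tests even for $q=1$. For unrestricted $q$, listing the minimal groups equivalent to a given group is polynomially equivalent to hypergraph dualization. We give lower bounds for the dependence on $q$ and on the window. Finally, for Gaussian factor models with small sensor noise, we bound the worst-case error of a set of series on both sides by the size of the region where its filters nearly lose rank.

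## 1 Introduction

*Multiple time-series variable selection* (MTVS), introduced by Vareille, Linardi, Tsamardinos and Christophides [VLTC24], asks for every **Markov boundary** (MB) of a target among a collection of time series (TS). Several boundaries arise when series are deterministically related. Reporting only one of them hides explanations that are equally good.

The ChronoEpilogi algorithm of [VLTC24] describes the solutions by a short list of classes, and a solution takes one series from each class. Its guarantee rests on two assumptions, *Composition* and *Interchangeability*. The second excludes the replacement of one group of series by another, although such replacements motivate the problem. For that case, [VLTC24, Appendix A.2] refers to exponential search. Neither assumption involves time, so it has remained unclear what structure the solutions inherit from being time series.

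We answer this question when the exact relations are linear and time-invariant. A short list of classes still describes all solutions, provided that the classes may **overlap**. The classes come from **zeros**. Filtering a signal loses information at the complex zeros of the filter, and another series restores that information if it does not share the zero. Our results are as follows.

- **All solutions.** Suppose that each block of related series is driven by at most $q$ basic series through $d$ lags, and that the window is long enough. Then at most $q(d+1)N^q$ classes, chosen without looking at the target, suffice for every finite-order target (*Theorem 3.1*). Neither Interchangeability, Composition nor faithfulness is needed. For $q=1$ the number of tests is at most $(d+1)N$.
- **Equivalent groups.** For any $q$, given the filters, all minimal groups equivalent to a given group can be listed in incremental quasi-polynomial time (*Theorem 3.4*). Incremental polynomial time is possible if and only if it is possible for hypergraph dualization.
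- **Limits.** Tests on the target alone can require exponentially many queries (*Theorem 4.1*). Under the Strong Exponential Time Hypothesis (SETH), the exponent $q$ is optimal up to an additive constant for deciding whether a series belongs to some MB. With a short window, this decision is NP-hard even for $q=1$ (*Theorem 4.2*).
- **Noise.** In Gaussian factor models with small sensor noise, near-zeros take the place of zeros. The resulting error bounds do not depend on the number of lags (*Theorem 5.1*).

## 2 Preliminaries

We observe series $X^1,\dots,X^N$ and forecast a real variable $T_{t+1}$. The target may be one of the series. For $S\subseteq[N]$, let $\boldsymbol X^S$ collect the values $X^j_{t-\ell}$ with $j\in S$ and $0\le \ell<L$. The lag operator is $z$.

**Definition 2.1 (Markov boundary).** A set $S$ is a *blanket* if $T_{t+1}\perp\!\!\!\perp \boldsymbol X^{[N]}\mid \boldsymbol X^S$. An MB is an inclusion-minimal blanket.

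Supersets of blankets are blankets. Following [VLTC24], a series is *irreplaceable* if it belongs to all MBs, and *replaceable* if it belongs to some but not all.

**Assumption 2.1 (Linear relations).** There is a vector $E_t$ of *basic series* such that $X^j_t=w_j(z)E_t$, where $w_j$ is a row of real polynomials of degree at most $d$. The matrix $W$ with rows $w_j$ is block diagonal. Each block has full column rank over $\mathbb R(z)$ and at most $q$ columns.

**Assumption 2.2 (Long window).** The conditional law of $T_{t+1}$ given the whole past of $X$ depends only on $X_t,\dots,X_{t-p+1}$, where $p\ge1$. One of two cases holds.

- **(F)** The window is finite, $L\ge qd+p$, and every finite stretch of $E$ has an almost everywhere positive density. We set $\Omega=\mathbb C$.
- **(W)** The window is the whole past, and $E$ is centered stationary Gaussian with spectral density between two positive multiples of the identity. We set $\Omega=\mathbb D$, the open unit disc.

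In case (F), the basic series may follow nonlinear dynamics. In both cases, different blocks may be dependent, and the total number of basic series is unrestricted.

**Example 2.1.** A nonsingular Gaussian VAR has $q=1$ and $d=0$. Adding shifted copies, as in the synthetic benchmark of [VLTC24], or moving averages of single series keeps $q=1$. A stable Gaussian VARMA process with spectral rank $q$ is a single block: clear the denominators of its transfer function and absorb them into $E$.

A *basis* is a nonempty set $B$ of at most $q$ series whose rows are independent over $\mathbb R(z)$. Each $w_j$ in their span has unique rational *coordinates*, $w_j=\sum_{i\in B}c_{ji}w_i$.

**Definition 2.2 (Zero classes).** For a basis $B$, a member $i\in B$ and a point $a\in\Omega$, let

$$C(B,i)=\{j: c_{ji}\neq0\},\qquad C(B,a)=\{j:\text{some } c_{ji}\text{ has a pole at }a\},$$

where $j$ ranges over the series in the span of $B$. The nonempty sets of these two forms are the *zero classes*. Their family is $\mathcal Z$.

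By Cramer's rule, all poles for a given $B$ are zeros of one nonzero minor, of degree at most $qd$. Hence

$$|\mathcal Z|\le q(d+1)N^q. \tag{1}$$

**Example 2.2.** Four river gauges respond to the same rainfall anomaly $E$ through the filters

$$w_1=(1+2z)(1+3z),\quad w_2=(1+3z)(1+4z),\quad w_3=(1+2z)(1+4z),\quad w_4=1+2z.$$

Let $T_{t+1}$ be $E_t$ plus independent noise. The zeros $-1/2$, $-1/3$ and $-1/4$ give the classes $\{2\}$, $\{3,4\}$ and $\{1,4\}$. The MBs are their minimal hitting sets, $\{2,4\}$ and $\{1,2,3\}$. Gauge 4 replaces gauges 1 and 3 together, and no one-for-one substitution leads from one MB to the other.

Let $R$ be the ring of real rational functions with no pole in $\Omega$. It is a principal ideal domain, and elements of $R$ generate the unit ideal exactly when they have no common zero in $\Omega$. Write $M_S$ for the $R$-span of $\{w_j:j\in S\}$, and $K_S$ for its $\mathbb R(z)$-span.

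**Definition 2.3 (Equivalent groups).** Sets $S$ and $P$ are *equivalent* if $M_S=M_P$. Thus each group can be reconstructed from the present and past of the other.

## 3 The ChronoRiza Algorithm

Algorithm 1, named after the Greek word for root, separates the problem into two steps. It first derives candidate classes from the relations among the series. It then tests which of them matter for the target. As in [VLTC24], we assume that conditional independence (CI) tests are exact.

**Algorithm 1** ChronoRiza

```
Require: relations among the series, target T
1: Z ← zero classes of all bases
2: A ← { C in Z : T depends on X^C given X^([N] \ C) }    ▷ one test per class
3: return A                                               ▷ active classes
```

**Theorem 3.1 (Soundness and completeness).** *Under Assumptions 2.1 and 2.2, a set is a blanket if and only if it meets every active class. The MBs are therefore the minimal hitting sets of the active classes, which are found with at most $q(d+1)N^q$ non-adaptive CI tests.*

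Every upward-closed family consists of the hitting sets of some list, but that list is in general exponentially long. The theorem gives a short list that serves all targets at once. Its exponent depends neither on the number of lags nor on the size of the boundaries.

To list the solutions we use the *dualization* problem DUAL. Its input is a set family $\mathcal H$ and a list $\mathcal L$ of minimal hitting sets. The task is to find a hitting set that contains no member of $\mathcal L$, or to report that none exists. Fredman and Khachiyan [FK96] solve it in time $\mathrm{poly}(N)\,m^{o(\log m)}$, where $m=|\mathcal H|+|\mathcal L|$.

**Corollary 3.2.** *Under the same assumptions:*

1. *A series $j$ is irreplaceable if and only if $\{j\}$ is active. It belongs to some MB if and only if it belongs to an inclusion-minimal active class.*
2. *The smallest number of series whose loss leaves no blanket is the smallest size of an active class.*
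3. *Greedy selection on the active classes gives a blanket within a factor $1+\ln|\mathcal Z|$ of minimum size.*
4. *Each further MB is obtained from one call to DUAL.*

The filters and the blocks need not be supplied, since exact relations are visible in a short record.

**Proposition 3.3.** *Under the same assumptions, given $q$ and $d$, the family $\mathcal Z$ is almost surely determined by $O(q^3(d+1))$ consecutive exact observations of $X$, whatever $N$ is.*

When $q$ is large, the list $\mathcal Z$ is too long. We can still find all groups equivalent to a reference group $P$. They lie in $\bar P=\{j:w_j\in M_P\}$. For a minimal equivalent group $G$ and $e\in G$, Lemma B.1 constructs a short family $\mathcal H(G,e)$ whose hitting sets are the groups that can replace $e$. This extends the equivalence phase of ChronoEpilogi from single substitutes to groups.

**Algorithm 2** GROUP-EQUIV

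```
Require: filters W, reference group P
1: List ← { a minimal subset of P equivalent to P }
2: loop
3:     H ← union of H(G,e) over G in List and e in G
4:     S ← DUAL(H, List); if there is none, return List
5:     add series of P̄ to S, one at a time, until S is equivalent to P
6:     shrink S to a minimal equivalent group and append it to List
```

**Theorem 3.4 (Equivalent groups).** *Let $W$ have rational coefficients, with $q$ unrestricted. Algorithm 2 lists exactly the minimal groups equivalent to $P$. Each iteration uses one call to DUAL and otherwise takes time polynomial in the input and the current list.*

*Suppose also that Assumptions 2.1 and 2.2 hold, and that $T_{t+1}=\sum_{i\in P}\beta_i(z)X^i_t+\varepsilon_{t+1}$ with $\deg\beta_i<p$ and noise independent of the past. For almost every $\beta$, the listed groups are exactly the MBs contained in $\bar P$. In particular, they are all the MBs when $\bar P=[N]$.*

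**Complexity analysis.** Running times refer to rational filters given by their coefficient lists. A *linear target* is $T_{t+1}=\tau(z)E_t+\varepsilon_{t+1}$, with noise independent of the past, and is specified by the polynomial row $\tau$. For such a target, Lemmas A.1 and A.3 decide in polynomial time whether a set is a blanket. An active class is minimal exactly when its complement becomes a blanket upon adding any one of its members. Algorithm 1 and the classification in Corollary 3.2(1) therefore take time $N^q$ times a fixed polynomial in the input size.

## 4 Lower Bounds

All constructions in this section use Gaussian white noise for $E$ and a linear Gaussian target, so Composition holds. Unless stated otherwise, they apply in both cases (F) and (W).

**Theorem 4.1 (One basic series).**

1. *For every family of $m\ge1$ nonempty subsets of $[N]$, one can construct in polynomial time a model with $q=1$ and $d\le m$ whose MBs are the minimal hitting sets of the family. These are also the minimal groups equivalent to $[N]$.*
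2. *Let $N=2n+1$, and consider algorithms that see only the answers to tests $T_{t+1}\perp\!\!\!\perp\boldsymbol X^A\mid\boldsymbol X^S$. To decide with success probability $2/3$ whether a given series belongs to some MB, they need at least $2^n/3$ tests on models with $q=1$ and $d\le N^2$.*

Part 1 shows that the calls to DUAL cannot be avoided. On the models of part 2, Algorithm 1 uses $O(N^3)$ tests, so knowing the zeros gives an exponential saving.

**Theorem 4.2 (The exponent and the window).** *Consider deciding, from rational $W$ and $\tau$, whether a given series belongs to some MB.*

1. *The problem is NP-hard when $q$ is part of the input. So is deciding whether a given list omits an MB.*
2. *Under SETH, for every sufficiently large fixed $q$ and every $\epsilon>0$, it cannot be solved in time $O(N^{q-1-\epsilon})$. This holds for inputs of size at most $N^c$, with $c$ independent of $q$.*
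3. *If the finite window may be shorter than $qd+p$, both problems of part 1 are NP-hard for $q=1$.*

Lengthening the window can thus turn an NP-hard selection problem into a polynomial one.

## 5 Noisy Series

Sensor noise destroys exact relations, so we now ask which sets are nearly sufficient. Let $E$ be $q$-dimensional standard Gaussian white noise, and suppose that we observe

$$X^j_t=w_j(z)E_t+\delta\,\xi^j_t,$$

where the $\xi^j$ are independent standard Gaussian white noises. The filters may be any bounded analytic functions on $\mathbb D$ with real coefficients, so infinitely many lags are allowed. For a set $S$, choose units so that the matrix $W_S(a)$ has operator norm at most 1 throughout $\mathbb D$.

The *deficiency* $\Delta_\delta(S)$ is the largest mean squared error in recovering a signal $\tau(z)E_t$ of gain at most 1 from the whole past of $S$. It is the worst excess forecasting risk over such linear targets, relative to observing the past of $E$. Writing $\|\cdot\|_2$ for the norm of the Hardy space $H^2$,

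$$\Delta_\delta(S)=\sup_{\|\tau\|_\infty\le1}\ \inf_{g\in H^2}\ \|\tau-gW_S\|_2^2+\delta^2\|g\|_2^2 .$$

Call $a\in\mathbb D$ *$\eta$-blind* for $S$ if $|W_S(a)v|\le\eta$ for some unit vector $v\in\mathbb C^q$. Such a point casts a shadow on the frequency circle, namely the arc $I_a=\{\zeta:|\zeta|=1,\ |\zeta-a|<2(1-|a|)\}$. Let $\mathrm{sh}_\eta(S)$ be the fraction of the circle covered by these arcs.

**Theorem 5.1 (Near-zeros control the error).** *There is an absolute constant $C$ such that, for $0<\delta\le1/2$ and $\eta=\delta^{1/(5q)}$,*

$$\frac{\mathrm{sh}_\delta(S)}{Cq}\ \le\ \Delta_\delta(S)\ \le\ C\Big(\mathrm{sh}_\eta(S)\log\frac1\delta+q\,\delta^{2/5}\Big).$$

This is again a statement about hitting sets. If $S$ meets the class $\{j:|w_j(a)v|>\eta\}$ for every unit $v$, then $a$ is not $\eta$-blind. The converse holds with threshold $\eta/\sqrt{|S|}$ in the classes. Up to the change of threshold, a set is nearly sufficient when it meets all classes attached to most frequencies.

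## 6 Related work

**Multiple solutions.** TIE* [SLLA13] and TMFBS [BT21] need, in the worst case, a number of tests whose exponent grows with the size of the boundaries. KIAMB [PNBT07] samples boundaries under Composition. ChronoEpilogi [VLTC24], the closest work, introduced the time-series problem and its description by classes. Recent relaxations of faithfulness [LKP26] concern the recovery of one blanket. Without structural assumptions, even approximating a smallest predictor set is hard [FKT15].

**Zeros.** The criterion for inverting one given bank of filters through the common zeros of its minors is classical [MS68]. Tall transfer matrices are generically free of zeros [AD08], and econometricians test whether one given set of series recovers the shocks [FG14]. Olshevsky [Ols14] encodes hitting sets by eigenvectors to prove hardness of minimal controllability, and Theorem 4.1(1) is an analogue with zeros. Our contribution is the simultaneous description of all subsets for arbitrary finite-order targets, and its complexity.

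**Enumeration.** Without lags, the MBs of a linear target correspond to the circuits through one element of a matroid. These can be listed in incremental polynomial time [KBE+05]. Minimal families of subspaces spanning a finite-dimensional space can be listed in incremental quasi-polynomial time [BEGK03]. This covers groups with identical window spans, whereas equivalent groups generally have different spans at every fixed window. Algorithm 2 follows the dualize-and-advance pattern [GKM+03], with the added property that every successful call produces a new solution.

**Borrowed tools.** Lemma A.3 adapts the central subspace of regression [Coo98]. The basis in Lemma A.1 is an optimal basis of a valuated matroid [DW92]. Proposition 3.3 is a persistency-of-excitation argument [WRMD05]. Lemma B.2 is a known type of division estimate. Its proof follows Wolff's approach to the corona theorem [Gar07, Chapter VIII], in the dual form used in [TW05].

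## 7 Conclusions

For linearly related series observed through a long window, we obtained (a) a representation of all Markov boundaries by overlapping classes, of polynomial size for fixed $q$, (b) the equivalence of group enumeration with dualization for unrestricted $q$, and (c) lower bounds on the role of $q$, of the window and of CI tests. We also obtained (d) a noisy counterpart for Gaussian factor models.

The exact results do not cover nonlinear deterministic relations among the series. They assume exact tests, and Algorithm 1 conditions on large sets. Theorem 5.1 concerns the worst bounded linear target, and its two sides use different thresholds. Finite-sample testing and empirical evaluation remain to be done.

## References

[AD08] B. D. O. Anderson and M. Deistler. Properties of zero-free transfer function matrices. *SICE J. Control Meas. Syst. Integr.*, 1, 2008.

[BEGK03] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan. An inequality for polymatroid functions and its applications. *Discrete Appl. Math.*, 131, 2003.

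[BPR06] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[BT21] G. Borboudakis and I. Tsamardinos. Extending greedy feature selection algorithms to multiple solutions. *Data Min. Knowl. Discov.*, 35, 2021.

[Coo98] R. D. Cook. *Regression Graphics*. Wiley, 1998.

[DW92] A. Dress and W. Wenzel. Valuated matroids. *Adv. Math.*, 93, 1992.

[FG14] M. Forni and L. Gambetti. Sufficient information in structural VARs. *J. Monetary Econ.*, 66, 2014.

[FK96] M. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *J. Algorithms*, 21, 1996.

[FKT15] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.

[Gar07] J. B. Garnett. *Bounded Analytic Functions*. Springer, 2007.

[GKM+03] D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen and R. S. Sharma. Discovering all most specific sentences. *ACM Trans. Database Syst.*, 28, 2003.

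[KBE+05] L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich and K. Makino. On the complexity of some enumeration problems for matroids. *SIAM J. Discrete Math.*, 19, 2005.

[LKP26] L. K. Lee, R. Krishnamoorthy and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.

[LLL82] A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 261, 1982.

[MS68] J. L. Massey and M. K. Sain. Inverses of linear sequential circuits. *IEEE Trans. Comput.*, C-17, 1968.

[Ols14] A. Olshevsky. Minimal controllability problems. *IEEE Trans. Control Netw. Syst.*, 1, 2014.

[PNBT07] J. M. Peña, R. Nilsson, J. Björkegren and J. Tegnér. Towards scalable and data efficient learning of Markov boundaries. *Int. J. Approx. Reason.*, 45, 2007.

[PW10] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

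[SLLA13] A. Statnikov, N. I. Lytkin, J. Lemeire and C. F. Aliferis. Algorithms for discovery of multiple Markov boundaries. *JMLR*, 14, 2013.

[TW05] S. Treil and B. D. Wick. The matrix-valued $H^p$ corona problem in the disk and polydisk. *J. Funct. Anal.*, 226, 2005.

[VLTC24] E. Vareille, M. Linardi, I. Tsamardinos and V. Christophides. ChronoEpilogi: scalable time-series variable selection with multiple solutions. *NeurIPS*, 2024.

[WRMD05] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor. A note on persistency of excitation. *Systems Control Lett.*, 54, 2005.

## A Additional information on preliminaries

For a polynomial row $v\in K_H$, let $g_H(v)$ generate the nonzero ideal $\{r\in R:rv\in M_H\}$. Then $v\in M_H$ exactly when $g_H(v)$ has no zero in $\Omega$.

**Lemma A.1 (Denominators).** *Suppose that $K_H\ne0$, and fix columns on which $K_H$ projects bijectively. For $a\in\Omega$, choose a basis $B\subseteq H$ of $K_H$ whose minor on these columns vanishes to the least order at $a$.*

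1. *The coordinates of $w_j$ in $B$ have no pole at $a$, for every $j\in H$.*
2. *The order of $g_H(v)$ at $a$ is the largest pole order at $a$ among the coordinates of $v$, or zero if there is no pole.*
3. *For rational inputs, these orders can be computed for all $a\in\Omega$ in polynomial time.*

*Proof.* By Cramer's rule, a coordinate of $w_j$ is the minor obtained by exchanging $j$ into $B$, divided by the minor of $B$. This gives part 1.

If $rv\in M_H$, then by part 1 its coordinates have no pole at $a$. So $r$ vanishes at $a$ to at least the stated order. The least common denominator of the coordinates of $v$ belongs to the ideal and has exactly that order. This gives part 2.

The minor of any one basis belongs to the ideal, so only its zeros matter. Factor it over $\mathbb Q$ [LLL82], and keep the irreducible factors that have a zero in $\Omega$ [BPR06]. Both steps take polynomial time. A rational function over $\mathbb Q$ has the same order at all zeros of one factor. For each factor, while some $w_j$ with $j\in H$ has a coordinate with a pole there, perform the corresponding exchange. Each exchange lowers the order of the minor, so the number of exchanges is at most its degree. □

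**Lemma A.2 (Maximal insufficient sets).** *Let $\tau\in M_{[N]}$ be a polynomial row supported in one block. Suppose that $\tau\notin M_H$, but $\tau\in M_{H\cup\{j\}}$ for every $j\notin H$. Then there is a basis $B$ of that block for which one of the following holds:*

- *$[N]\setminus H=C(B,i)$, and coordinate $i$ of $\tau$ is nonzero;*
- *$[N]\setminus H=C(B,a)$ for some $a\in\Omega$, and a coordinate of $\tau$ has a pole at $a$.*

*Proof.* Each $M_S$ is a direct sum over the blocks. Hence $H$ contains all other blocks, and we may work inside the block of $\tau$. Also $H\ne[N]$.

Suppose first that $\tau\notin K_H$. For every $j\notin H$, we then have $w_j\notin K_H$ and $w_j\in K_H+\mathbb R(z)\tau$. So $K_H$ has codimension one. Let $B$ consist of a basis of $K_H$ taken from $H$, together with any $i\notin H$. The first alternative holds.

Suppose now that $\tau\in K_H$. If some $w_j$ lay outside $K_H$, its multiplier in an expression of $\tau$ over $H\cup\{j\}$ would vanish, giving $\tau\in M_H$. So $H$ has full rank. Since $\tau\notin M_H$, the function $g_H(\tau)$ has a zero $a\in\Omega$. Choose $B\subseteq H$ as in Lemma A.1. Then $\tau$ has a coordinate with a pole at $a$, and no series of $H$ does. Every $j\notin H$ must have such a coordinate, because $\tau\in M_{H\cup\{j\}}$ and multipliers in $R$ have no pole at $a$. The second alternative holds. □

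**Lemma A.3 (Blankets).** *Under Assumptions 2.1 and 2.2, there is a finite set $\mathcal T\subseteq M_{[N]}$ of polynomial rows, each supported in one block, such that $S$ is a blanket if and only if $\mathcal T\subseteq M_S$. For a linear target, the condition is $\tau\in M_S$.*

*Proof.* Let $V_S$ be the real span of the rows $z^\ell w_j$ with $j\in S$ and $\ell<L$. In case (W), take its closure in $H^2$. The spectral bounds make the $H^2$ norm of $v$ equivalent to the standard deviation of $v(z)E_t$.

*Step 1: reduction to linear spans.* Let $U$ be the real span of the rows $z^\ell w_j$ with $j\in[N]$ and $\ell<p$. Apply a basis of $U$ to $E_t$ to obtain a random vector $Y\in\mathbb R^n$. Its law is equivalent to Lebesgue measure, and $U$ is identified with the dual of $\mathbb R^n$. The conditional law of the target is $f(Y)$ for a measurable $f$. A set $S$ is a blanket exactly when $\boldsymbol X^S$ determines $f(Y)$ almost surely.

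Consider the subspaces of $\mathbb R^n$ all of whose translations preserve $f$ almost everywhere. They are closed under sums, so there is a largest one, $D$. By Fubini's theorem, $f$ is almost everywhere constant on almost every coset of a subspace $D'$ exactly when $D'\subseteq D$.

Given $\boldsymbol X^S$, the law of $Y$ is equivalent to Lebesgue measure on a coset of the annihilator $(U\cap V_S)^\perp$. In case (F), this follows from positivity of the density. In case (W), the conditional law is Gaussian, and the linear forms of conditional variance zero are those in $U\cap V_S$. Therefore $S$ is a blanket exactly when $(U\cap V_S)^\perp\subseteq D$, that is, when $D^\perp\subseteq V_S$.

Both $U$ and $V_S$ split over the blocks. Let $\mathcal T$ consist of the nonzero block components of a basis of $D^\perp$. For a linear target, $D^\perp$ is spanned by $\tau$. It remains to show that $\tau\in V_S$ if and only if $\tau\in M_S$, for any nonzero $\tau\in U$ in one block.

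*Step 2: case (F).* Clearly $V_S\subseteq M_S$. Conversely, let $\tau=\sum_{j\in S}c_jw_j$ with polynomial multipliers, using only series of the block. Choose a maximal independent subset $B$ of these series and a nonzero maximal minor $\Delta$ of $W_B$. For $j\notin B$, the row $\Delta w_j$ is a polynomial combination of $B$. Dividing $c_j$ by $\Delta$, we may assume that $\deg c_j<\deg\Delta\le qd$.

The row $\sum_{i\in B}c_iw_i$ now has degree at most $\deg\Delta+d+p-1$. Cramer's rule gives

$$\deg c_i\le(\deg\Delta+d+p-1)+(q-1)d-\deg\Delta=qd+p-1. \tag{2}$$

All multipliers have degree less than $L$, so $\tau\in V_S$.

*Step 3: case (W).* If $\tau\in M_S$, then $b\tau$ is a polynomial combination of $S$ for some polynomial $b$ with no zero in $\mathbb D$. Such a $b$ is outer. By Beurling's theorem [Gar07, Chapter II], there are real polynomials $u_k$ with $u_kb\to1$ in $H^2$. Then $u_kb\tau\to\tau$, so $\tau\in V_S$.

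If $\tau\notin M_S$, extend $S$ to a maximal $H$ with $\tau\notin M_H$, and apply Lemma A.2. Consider rows $v$ in the block. In the first alternative, impose that entry $i$ of $v\operatorname{adj}(W_B)$ is zero. In the second, impose that $v\operatorname{adj}(W_B)$ vanishes at $a$ to at least the order of $\det W_B$. Either condition defines a closed subspace of $H^2$ that is invariant under $z$. It contains the rows of $S$ in the block and excludes $\tau$. Hence $\tau\notin V_S$. □

## B Theorems and proofs

*Proof of Theorem 3.1.* A class is active exactly when its complement is not a blanket. A set that misses an active class lies inside that complement, so it is not a blanket.

Conversely, extend a non-blanket $S$ to a maximal non-blanket $H$. By Lemma A.3, some $\tau\in\mathcal T$ lies outside $M_H$. By maximality, it lies in $M_{H\cup\{j\}}$ for every $j\notin H$. Lemma A.2 shows that $[N]\setminus H$ is a zero class. This class is active, and $S$ misses it. The number of tests is bounded by (1). □

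*Proof of Corollary 3.2.* A series $j$ is irreplaceable exactly when $[N]\setminus\{j\}$ is not a blanket, that is, when $\{j\}$ is active.

Suppose that $j$ lies in a minimal active class $C$. Then $([N]\setminus C)\cup\{j\}$ is a blanket, and every MB inside it contains $j$. Conversely, if $j$ lies in an MB $S$, then $S\setminus\{j\}$ misses some minimal active class, which must contain $j$.

Parts 2 and 4 follow directly from Theorem 3.1. Part 3 is the standard guarantee for greedy set cover. □

*Proof of Proposition 3.3.* By Cramer's rule, bases and coordinates are determined by the relations of degree at most $qd$ among at most $q+1$ series. Fix such a set of series. It involves $m\le q(q+1)$ basic series. Put $n=(q+1)d+1$. A candidate relation has the form $v(z)E=0$, where $v$ has $mn$ coefficients.

The map from these coefficients to the values of $v(z)E$ at $mn$ consecutive times is a square matrix. Its determinant is a polynomial in the values of $E$. This polynomial is nonzero: if the $i$-th basic series is a unit pulse at time $in$, and the times are $n,\dots,mn+n-1$, the matrix is a permutation matrix. Since $E$ has densities, the determinant is almost surely nonzero. A candidate relation therefore holds at these times only if it holds identically. This uses $mn+qd$ observations of $X$, and there are finitely many sets to consider. □

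**Lemma B.1 (Replacing one series by a group).** *Let $G$ be equivalent to $P$, and let $e\in G$. For rational $W$, one can compute in polynomial time a family $\mathcal H(G,e)$ of subsets of $\bar P$ with the following property. For $A\subseteq\bar P$, the set $(G\setminus\{e\})\cup A$ is equivalent to $P$ if and only if $A$ meets every member of $\mathcal H(G,e)$.*

*Proof.* Put $H=G\setminus\{e\}$. The quotient $M_P/M_H$ is generated by the single element $w_e$. It is therefore isomorphic to $R/(g)$, with $w_e$ mapped to 1. Let $c_j\in R$ represent the image of $w_j$. The set $A$ generates the quotient exactly when $g$ and the $c_j$ with $j\in A$ have no common zero in $\Omega$. So we take the sets

$$\{j\in\bar P:c_j(a)\ne0\},\qquad a\in\Omega,\ g(a)=0.$$

If $w_e\notin K_H$, then $g=0$, and $c_j$ is the coordinate of $w_j$ along $w_e$ modulo $K_H$. It is found by linear algebra. We obtain one set for each zero in $\Omega$ of a nonzero $c_j$, and one for all remaining points. They are computed by factoring the numerators.

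If $w_e\in K_H$, then $g=g_H(w_e)$. At a zero $a$ of $g$, we have $c_j(a)\neq0$ exactly when $g_H(w_j)$ and $g$ have the same order at $a$. Lemma A.1 computes these orders. □

*Proof of Theorem 3.4.* By Lemma B.1, every group equivalent to $P$ hits the family $\mathcal H$ of line 3. Each listed $G$ is a minimal hitting set, since $G\setminus\{e\}$ misses a member of $\mathcal H(G,e)$. The call to DUAL is thus valid, and a negative answer proves that the list is complete.

Suppose that DUAL returns $S$, and let $G$ be the group produced in line 6. If $S$ was already equivalent to $P$, then $G\subseteq S$ is new.

Otherwise, let $e$ be the last series added in line 5, and let $H\supseteq S$ be the set just before that addition. Since $H$ is not equivalent to $P$, we have $e\in G$ and $G\setminus\{e\}\subseteq H$. If $G$ were already listed, $S$ would hit $\mathcal H(G,e)$. Then $(G\setminus\{e\})\cup S\subseteq H$ would be equivalent to $P$, a contradiction. So $G$ is new. All equivalence checks take polynomial time by Lemma A.1.

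For the last statement, fix $S$. The coefficients $\beta$ with $\sum_i\beta_iw_i\in M_S$ form a real subspace, which is proper unless $M_P\subseteq M_S$. Outside finitely many proper subspaces, Lemma A.3 shows that $S$ is a blanket exactly when $M_P\subseteq M_S$. For $S\subseteq\bar P$, this means $M_S=M_P$. □

*Proof of Theorem 4.1.* (1) Assign a distinct point $a_C\in\{1/(m+1),\dots,m/(m+1)\}$ to each member $C$ of the family. Put

$$w_j(z)=\prod_{C\not\ni j}(z-a_C).$$

The filters of a nonempty set $S$ all vanish at $a_C$ exactly when $S$ misses $C$, and they have no other common zeros. So $M_S=R$ exactly when $S$ is a hitting set. Take $\tau=1$. Bézout's identity shows that this target has finite order, and Lemma A.3 applies.

(2) Name the series $x_1,y_1,\dots,x_n,y_n,u$. Let $\mathcal H_0$ contain every pair $\{x_i,y_i\}$ and every triple that contains such a pair. For each choice $\sigma$ of one element per pair, let $\mathcal H_\sigma$ be $\mathcal H_0$ with the extra member $C_\sigma=\sigma\cup\{u\}$. Each family has at most $N^2$ members. Build its filters as in part 1.

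If $S$ is not a hitting set, then every $j\notin S$ lies in a member missed by $S$. Indeed, either $S$ misses a pair, and we add $j$ to that pair, or $S$ is exactly the complement of $C_\sigma$. Hence $w_j\notin M_S$ for every $j\notin S$.

Now take $\tau=\sum_j\beta_jw_j$ with real $\beta_j$. For such $S$ and $j$, the conditional covariance of $T_{t+1}$ and $X^j_t$ given $\boldsymbol X^S$ is linear in $\beta$. It is positive at the $j$-th unit vector, because $w_j\notin V_S$. Choose $\beta$ so that all these finitely many covariances are nonzero. A test with $A\not\subseteq S$ then reports independence exactly when $S$ is a hitting set.

The answers for $\mathcal H_0$ and $\mathcal H_\sigma$ therefore differ only when $S$ is the complement of $C_\sigma$. The series $u$ belongs to no MB for $\mathcal H_0$. For $\mathcal H_\sigma$, it forms an MB together with that complement. Run an algorithm with at most $Q$ tests on $\mathcal H_0$. For some $\sigma$, it queries the distinguishing set with probability at most $Q/2^n$. Success probability $2/3$ on both models requires $Q/2^n\ge1/3$. □

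*Proof of Theorem 4.2.* We reduce from deciding whether a graph on $\{1,\dots,n\}$, with $n\ge2$, has a dominating set of size at most $k$. This problem is NP-hard. Under SETH it has no $O(n^{k-\epsilon})$ algorithm for any fixed $k\ge3$ [PW10].

Let $q=k+1$, with unit rows $e_0,\dots,e_k$. Put $a_c=(c+1)/(n+2)$ for $0\le c\le n$, and $\Pi(z)=\prod_c(z-a_c)$. For each vertex $v$, interpolate a polynomial $b_v$ of degree at most $n$ as follows: $b_v(a_c)=0$ if $c\ge1$ and $v$ dominates $c$, and $b_v(a_c)=v$ otherwise. The series have rows

$$f_i=\Pi e_i\ \ (0\le i\le k),\qquad x_{i,v}=z(e_0+b_ve_i)\ \ (1\le i\le k),\qquad u=\frac{z\,\Pi}{z-a_0}\,e_0 .$$

The target row is $\tau=e_0+\Pi(e_1+\dots+e_k)$. Thus $N=kn+k+2$ and $d=n+1$.

We claim that $\tau\in M_S$ exactly when $S$ contains $F=\{f_0,\dots,f_k\}$ and, for every $c$, the values of its rows at $a_c$ span $e_0$. Necessity follows by evaluating at $0$ and at each $a_c$. For sufficiency, interpolate multipliers that reproduce $\tau(a_c)=e_0$ at all $a_c$. The remainder is divisible by $\Pi$, so it is a polynomial combination of $F$.

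Two series $x_{i,v}$ and $x_{i,v'}$ with $v\ne v'$ span $e_0$ at every $a_c$, since their $b$-values are distinct or one of them is zero. Suppose instead that $S$ has at most one series $x_{i,v}$ for each $i$. Then it spans $e_0$ at $a_0$ exactly when $u\in S$. For $c\ge1$, it spans $e_0$ at $a_c$ exactly when one of its vertices dominates $c$.

Consequently, all sets $F\cup\{x_{i,v},x_{i,v'}\}$ are MBs. Every other MB contains $u$, and another MB exists exactly when the graph has a dominating set of size at most $k$. The reduction takes time polynomial in $n$ and $k$, with an absolute exponent. This proves parts 1 and 2.

For part 3, the argument for (2), applied to $\deg\tau\le d$, shows that the target has order at most $qd+1$. Take $L=2qd+1$ and $D=L+d$. Replace basic series $i$ by $z^{iD}E'$, where $E'$ is one scalar white noise. Within the window, different basic series use disjoint stretches of $E'$. The joint law of the window and the target is unchanged, and so are the MBs. The new model has $q=1$. □

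**Lemma B.2 (Division).** *Let $F:\mathbb D\to\mathbb C^n$ and $u:\mathbb D\to\mathbb C$ be analytic, with $0<|F|\le1$ and $|u|\le|F|$. Then there is $g\in H^2(\mathbb C^n)$ with $g\cdot F=u^4$ and $\|g\|_2\le14$. Here the dot denotes the bilinear product.*

*Proof.* By dilating and passing to a weak limit, we may assume that the hypotheses hold on a neighbourhood of the closed disc. Let $m$ be normalized length on the circle, and let $d\mu=\frac2\pi\log\frac1{|z|}\,dA$. Green's formula reads $\int\varphi\,dm-\varphi(0)=\int\partial\bar\partial\varphi\,d\mu$. It gives $\int|f'|^2d\mu\le\|f\|_2^2$ for analytic $f$. Since $F'\otimes Y=(F\otimes Y)'-F\otimes Y'$, it also gives

$$\int|F'|^2|Y|^2\,d\mu\le4\|Y\|_2^2 \tag{3}$$

for every analytic vector function $Y$.

Put $g_*=u^4\bar F/|F|^2$. For a polynomial vector $y$ with $y(0)=0$, let $\varphi=g_*\cdot y$ and $Y=F\wedge y$. Direct differentiation gives

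$$\bar\partial\varphi=u^4\,\frac{\langle Y,\ F\wedge F'\rangle}{|F|^4}.$$

Differentiate again, and use $|u|\le|F|\le1$ and $|F\wedge F'|\le|F||F'|$. This yields

$$|\partial\bar\partial\varphi|\le4|u'||F'||Y|+|F'||Y'|+2|F'|^2|Y| .$$

By Cauchy–Schwarz and (3),

$$\Big|\int g_*\cdot y\,dm\Big|\le(8+1+4)\|Y\|_2\le13\|Qy\|_2,$$

where $Q$ is the pointwise orthogonal projection onto $F^\perp$.

By the Riesz representation theorem, there is $v\in L^2$ with $\|v\|_2\le13$ and $\int g_*\cdot y\,dm=\int v\cdot Qy\,dm$ for all such $y$. Then $g=g_*-Q^{\mathsf T}v$ has no negative Fourier coefficients. It satisfies $g\cdot F=u^4$ because $QF=0$, and $\|g\|_2\le14$ because $|g_*|\le1$. □

*Proof of Theorem 5.1. Lower bound.* Stack near-optimal filters for the $q$ unit rows into a matrix $G$, and put $\Phi=(I-GW_S,\ \delta G)$. In Frobenius norm, $\|\Phi\|_2^2\le q\Delta_\delta(S)+\epsilon$, with $\epsilon>0$ arbitrary. At a $\delta$-blind point $a$ with witness $v$,

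$$1\le|(I-GW_S)(a)v|+|G(a)W_S(a)v|\le\sqrt2\,|\Phi(a)| .$$

Hence $\Phi^*(\zeta)=\sup\{|\Phi(a)|:\zeta\in I_a\}$ is at least $1/\sqrt2$ on the shadow. The nontangential maximal theorem [Gar07, Chapter II], applied to each entry, gives $\|\Phi^*\|_2\le C\|\Phi\|_2$ with an absolute constant. The lower bound follows.

*Upper bound.* If $|S|<q$, every point is blind, and the bound follows from $\Delta_\delta(S)\le1$. Otherwise, let $F$ be the vector of $q\times q$ minors of $W_S$. By the Cauchy–Binet formula, $|F|$ is the product of the singular values. So $|F|\le1$ everywhere, and $|F|\ge\lambda:=\eta^q=\delta^{1/5}$ at points that are not $\eta$-blind.

Let $O$ be the union of the arcs of the $\eta$-blind points. The arc $I_a$ has normalized length at least $(1-|a|)/\pi$. On it, the Poisson kernel at $a$ is at least $1/(4(1-|a|))$. So the Poisson integral $P[1_O]$ is at least $1/(4\pi)$ at every $\eta$-blind point. Choose an analytic $h$ with $h(0)>0$ and

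$$\log|h|=-4\pi\log(1/\delta)\,P[1_O].$$

Then $|h|\le1$ everywhere and $|h|\le\delta$ at blind points. Moreover,

$$\|1-h^4\|_2^2\le2\big(1-h(0)^4\big)\le32\pi\,\mathrm{sh}_\eta(S)\log(1/\delta). \tag{4}$$

We have $\lambda|h|\le(|F|^2+\delta^2)^{1/2}$ throughout the disc. Apply Lemma B.2 to $(F,\delta)/\sqrt2$ and $u=\lambda h/\sqrt2$. After rescaling, we obtain

$$h^4=g\cdot F+\delta g_0,\qquad \|(g,g_0)\|_2\le40\lambda^{-4}.$$

Define a matrix $G$ as follows. Its $i$-th row maps a column $y$ to the product of $g$ with the vector of minors of $W_S$ after column $i$ is replaced by $y$. Then $GW_S=(g\cdot F)I$. By Cauchy–Binet and Hadamard's inequality, each row of $G$ has norm at most $|g|$.

For any $\tau$ with $\|\tau\|_\infty\le1$, use the filter $\tau G$. Its error is at most

$$\|1-h^4+\delta g_0\|_2^2+q\delta^2\|g\|_2^2\ \le\ 2\|1-h^4\|_2^2+4800\,q\,\delta^{2/5}.$$

Taking real parts of its coefficients does not increase the error, since $W_S$ and $\tau$ have real coefficients. Together with (4), this proves the upper bound. □
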